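\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{On the Limits of Learning Rate Tuning in Local Update Methods:\\ Optimal Rates Beyond Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charles and Kone\v{c}n\'y showed that on quadratic losses the client learning rate of federated averaging trades conditioning against accuracy, and derived a convergence rate from this trade-off. We treat all smooth strongly convex losses. We determine how many rounds the method needs under the best schedule of client and server learning rates, among schedules that obey the standard step size limits. Our upper and lower bounds agree up to universal constants, apart from an additive $\log\log$ term when the number of local steps exceeds the condition number. The upper bound assumes no similarity between client Hessians, while the lower bound holds for clients that differ only by linear terms. We also find the worst-case distance between the surrogate and true minimizers up to constants. This improves the original bound by a factor of the condition number and disproves a later conjecture. Finally, we obtain the optimal rate for convex losses, which closes the gap left by the best known bounds for Local SGD under second-order heterogeneity.
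\end{abstract}

\section{Introduction}

Federated averaging (FedAvg) \citep{mcmahan17} and its meta-learning counterpart Reptile \citep{nichol18} save communication by letting each client take $K$ gradient steps before it reports to the server. Two learning rates control the method, $\gamma$ on the clients and $\eta$ on the server.

\citet{ck20} explained their roles for quadratic losses. There the method runs SGD on a surrogate loss. Raising $\gamma$ makes the surrogate better conditioned and moves its minimizer away from the true one. By decaying both learning rates, they arrive at a guarantee of squared error $\epsilon$ after
\begin{equation}\label{eq:old}
O\left(\frac{\kappa^2(D^2+\sigma_c^2)}{\epsilon}+\frac{\omega^2}{\mu^2\epsilon}\right)
\end{equation}
rounds. Here $\kappa=L/\mu$ is the condition number, $D$ the initial distance, $\sigma_c^2$ the variance of the client minimizers, and $\omega^2$ the variance of a gradient averaged over all the data of one round. They ask for an extension to strongly convex losses. In that setting a surrogate loss need not exist \citep{cr22}. We address three questions.
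\begin{itemize}
\item Does the trade-off survive without a surrogate loss?
\item How large can the bias of local updates be?
\item How few rounds does the best learning rate schedule need?
\end{itemize}
Our findings are as follows. In them, $\xi^2$ is the variance of the client gradients at the optimum plus the variance of an average of $K$ mini-batch gradients.
\begin{enumerate}
\item A round of FedAvg obeys the same recursion as a step of SGD with learning rate $\gamma K$ and variance $O(\xi^2)$, even when $\gamma K$ is far above $1/L$ (Theorem~\ref{thm:round}).
\item For quadratics whose Hessians have variance $\sigma_A^2$, the worst-case distance between the surrogate and true minimizers is of order $\sigma_c(1-\tk/\kappa)\min\{\sigma_A/\mu,\sqrt\kappa\}$, where $\tk$ is the surrogate condition number. With $\sqrt\kappa$ in place of the minimum, the same holds for general smooth strongly convex losses (Theorem~\ref{thm:distance}).
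\item Our main result (Theorem~\ref{thm:main}) replaces \eqref{eq:old}, for all smooth strongly convex losses, by
\[
1+\frac{\kappa}{K}\ln\frac{D^2}{\epsilon}
+\kappa\ln\left(1+\frac1\epsilon\min\Big\{D^2,\frac{\xi^2}{\mu L}\Big\}\right)
+\frac{\omega^2}{\mu^2\epsilon},
\]
plus $\ln\ln(D^2/\epsilon)$ if $K>\kappa$. Every displayed term is necessary for every schedule within the standard step size limits.
\item We find the optimal excess loss for convex objectives (Theorem~\ref{thm:loss}), and for strongly convex ones when communication is limited (Corollary~\ref{cor:loss}).
\end{enumerate}

\subsection{Related work}

\paragraph{Fixed points of local update methods}
\citet{malinovsky20} study FedAvg as a fixed point iteration. For quadratics, \citet{ck21} state a bias bound in terms of the norms of the client minimizers and conjecture its best constant, while \citet{patel24} and \citet{patel25} give bounds in terms of Hessian heterogeneity. \citet{mangold25} bound and expand the bias beyond quadratics. \citet{wang26} finds the exact worst-case bias on quadratics in terms of the client gradients at the optimum, and extends it to proximal updates on general losses. That work does not cover local gradient steps on non-quadratic losses, noise, varying learning rates, or the conjecture of \citet{ck21}.

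\paragraph{Convergence of FedAvg}
When heterogeneity is bounded only at the optimum, the analyses of \citet{khaled20} and \citet{koloskova20} require $\gamma=O(1/(KL))$, so they need $\Omega(\kappa)$ rounds however large $K$ is. Larger learning rates have been analyzed under uniformly bounded gradient dissimilarity \citep{woodworth20b} and under second-order heterogeneity \citep{patel25,patel26}. Lower bounds for constant learning rates are due to \citet{woodworth20a,woodworth20b}, \citet{glasgow22} and \citet{patel24,patel26}. Switching from FedAvg to mini-batch SGD was proposed by \citet{hou22} and studied for quadratics by \citet{patel24}. Our optimal schedule has this form.

\paragraph{Comparisons to our work}
Besides \citet{ck20}, the closest works are \citet{wang26} and \citet{patel26}. We compare with them after Theorems~\ref{thm:distance} and~\ref{thm:loss}.

Several of our tools are borrowed. Smoothness-free recursions like that of Theorem~\ref{thm:round} are known for exact stochastic proximal steps \citep{asi19,khaled23}. Using an earlier iterate as the comparison point is a device from \citet{shamir13}. The variance removed by averaging is used to absorb errors in the analyses of drift-corrected methods by \citet{jiang24} and \citet{tovmasyan26}. Piecewise quadratic hard instances appear in \citet{woodworth20a} and \citet{glasgow22}, and pairs of rotated quadratics in \citet{patel24}. Our main new ingredient for the lower bounds is the narrow valley of Section~\ref{sec:examples}, which limits the progress of each round whatever admissible learning rates that round uses.

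\paragraph{Notation}
Norms are Euclidean or spectral, and $(t)_+=\max\{t,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

\section{Preliminaries}\label{sec:prelim}

Client $i\sim\mP$ has loss $f_i(x)=\E_{z\sim\mathcal D_i}f(x;z)$ on $\R^d$. We minimize $f=\E_if_i$, which we take to be finite with $\nabla f=\E_i\nabla f_i$. Let $x^*$ be a minimizer, $f^*=f(x^*)$ and $g_i^*=\nabla f_i(x^*)$, so that $\E_i g_i^*=0$. The initial model satisfies $\norm{x_1-x^*}\le D$. The next two assumptions hold throughout.

\begin{assumption}\label{a:smooth}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$.
\end{assumption}

\begin{assumption}\label{a:var}
We have $\E_i\norm{g_i^*}^2\le\zeta^2$. For all $i$ and $x$, the gradient $\nabla f(x;z)$ with $z\sim\mathcal D_i$ has mean $\nabla f_i(x)$ and variance at most $G^2$.
\end{assumption}

Our upper bounds need the following only in Section~\ref{sec:loss}.

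\begin{assumption}\label{a:tau}
For all $x$ and $y$, $\E_i\norm{\nabla(f_i-f)(x)-\nabla(f_i-f)(y)}^2\le\tau^2\norm{x-y}^2$.
\end{assumption}

\subsection{FedAvg/Reptile and learning rate schedules}

In round $t$, each of $M\ge2$ clients sets $y_0=x_t$ and computes
\[
y_{k+1}=y_k-\gamma_tg_k,\qquad k=0,\dots,K-1,
\]
where $g_k$ is the gradient at $y_k$ on a fresh mini-batch of $B$ independent examples. It returns $\sum_kg_k$. The server averages these messages into $q_t$ and sets $x_{t+1}=x_t-\eta_tq_t$. This is the \textsc{LocalUpdate} method of \citet{ck20} with $\Theta=\Theta_{1:K}$. The choice $\eta_t=\gamma_t$ is vanilla FedAvg, and $\gamma_t=0$ is mini-batch SGD.

We consider two participation models. Under \emph{full participation}, $\mP$ is uniform on $M$ clients, who all take part in every round. Under \emph{client sampling}, the $M$ clients are drawn independently from $\mP$ in each round. Define
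\[
\sigma^2=\frac{G^2}{B},\qquad \xi^2=\zeta^2+\frac{\sigma^2}{K},\qquad
\omega^2=\begin{cases}\sigma^2/(KM)&\text{under full participation,}\\ \xi^2/M&\text{under client sampling.}\end{cases}
\]

Let $\phi_\lambda(\gamma)=\lambda\sum_{k=0}^{K-1}(1-\gamma\lambda)^k$. On quadratics the surrogate loss is $\phi_L(\gamma)$-smooth and $\phi_\mu(\gamma)$-strongly convex \citep{ck20}. For $\mu>0$ we write $\kappa=L/\mu$ and $\tk=\phi_L(\gamma)/\phi_\mu(\gamma)$.

A \emph{schedule} is a sequence $(\gamma_t,\eta_t)$ fixed in advance. It may depend on all the parameters above and on the target accuracy. It is \emph{admissible} if clients and server both respect the inverse of their smoothness constant:
\[
0\le\gamma_t\le1/L,\qquad 0\le\eta_t\le1/\phi_L(\gamma_t).
\]
This covers vanilla FedAvg and mini-batch SGD with step sizes up to $1/L$, and every schedule in the theorems of \citet{ck20}. An \emph{output} of $T$ rounds is a convex combination, with weights fixed in advance, of $x_1,\dots,x_{T+1}$ and of the averages $\bar y_{t,k}$ of $y_k$ over the clients of rounds $t\le T$.

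\subsection{Outline}
Section~\ref{sec:sgd} analyzes one round. Section~\ref{sec:examples} presents the two examples behind our lower bounds. Section~\ref{sec:distance} bounds the bias, and Section~\ref{sec:convergence} gives the optimal rates. Proofs missing from the text are in the appendix.

\section{FedAvg as SGD without a surrogate loss}\label{sec:sgd}

Fix a server model $x$ and $0<\gamma\le1/L$. Put $s=\gamma K$ and $\rho=1-\gamma\mu$. Let $y_0,\dots,y_K$ be the local iterates of a client $i\sim\mP$. Expectations are over both $i$ and its mini-batches. Define
\[
h_i(y)=f_i(y)-f_i(x^*)-\inp{g_i^*}{y-x^*},\qquad H_k=\E h_i(y_k),\qquad V_k=\E\norm{y_k-\E y_k}^2,
\]
and let $H$ and $V$ be the averages of $H_k$ and $V_k$ over $k=1,\dots,K$. These are finite because gradients grow at most linearly. By convexity and smoothness, for each fixed $y$,
\begin{equation}\label{eq:h}
h_i(y)\ge0,\qquad \norm{\nabla h_i(y)}^2\le2Lh_i(y),\qquad \E_ih_i(y)=f(y)-f^*.
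\end{equation}
We start from a standard inequality.

\begin{lemma}\label{lem:step}
If $p$ is square integrable and determined by $i$ and $y_0,\dots,y_k$, then
\[
\E\norm{y_{k+1}-p}^2\le\rho\,\E\norm{y_k-p}^2-2\gamma\,\E[f_i(y_{k+1})-f_i(p)]+2\gamma^2\sigma^2.
\]
\end{lemma}

Client drift is usually measured from the start of the round, and absorbing it then requires $s\lesssim1/L$. We measure it from the end of the round, where no smoothness constant is needed.

\begin{lemma}\label{lem:drift}
For $1\le k\le K$, we have $\E\norm{y_K-y_k}^2\le4sH_k+4s^2\xi^2$.
\end{lemma}

\begin{theorem}\label{thm:round}
Suppose $\eta=\gamma\le1/L$ and $s\mu\le1/2$. In both participation models, the next server model $x^+$ satisfies
\[
\E\norm{x^+-x^*}^2+\frac s2H+\frac1{32}V\le\rho^K\norm{x-x^*}^2+33s^2\xi^2.
\]
\end{theorem}

\begin{proof}
Translate so that $x^*=0$. Since $\E g_i^*=0$,
\[
\E[f_i(y_k)-f_i(0)]=H_k+\E\inp{g_i^*}{y_k-\E y_k}\ge H_k-\zeta\sqrt{V_k}.
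\]
Unroll Lemma~\ref{lem:step} with $p=0$. The weights $\rho^{K-k}$ lie in $[1/2,1]$, because $\rho^K\ge1-s\mu$. Hence
\begin{equation}\label{eq:r1}
\E\norm{y_K}^2\le\rho^K\norm x^2-sH+2s\zeta\sqrt V+\frac{2s^2\sigma^2}{K}
\le\rho^K\norm x^2-sH+\frac V{32}+32s^2\xi^2.
\end{equation}
The point $x^+$ averages $M$ independent endpoints. It has mean $\E y_K$ and variance at most $V_K/M$, where under full participation we use the law of total variance. Therefore
\begin{equation}\label{eq:r2}
\E\norm{x^+}^2\le\E\norm{y_K}^2-V_K/2.
\end{equation}
Finally, $V_k\le\E\norm{y_k-\E y_K}^2\le2V_K+2\E\norm{y_K-y_k}^2$, so Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:r3}
V/16\le V_K/8+sH/2+s^2\xi^2/2.
\end{equation}
Adding \eqref{eq:r1}, \eqref{eq:r2} and \eqref{eq:r3} proves the claim.
\end{proof}

This is the recursion of SGD with learning rate $s$ and variance $O(\xi^2)$. However, $s$ may be as large as $\min\{K/L,1/(2\mu)\}$, whereas SGD on $f$ needs $s\lesssim1/L$. The improvement in conditioning therefore does not depend on the existence of a surrogate. Its price is that $\xi^2$ is not divided by $M$. We show next that this price must be paid.

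\section{Local updates stall in narrow valleys}\label{sec:examples}

Let $\mu>0$ and $0<\gamma\le1/L$. With exact gradients, each local step is $\rho$-Lipschitz, so $x\mapsto\E_iy_K$ has a unique fixed point $x_\gamma^*$. For quadratics $f_i(x)=\frac12(x-c_i)^TA_i(x-c_i)$, the message of client $i$ is $Q_iA_i(x-c_i)$ with $Q_i=\sum_{k=0}^{K-1}(I-\gamma A_i)^k$. Thus
\begin{equation}\label{eq:fixed}
x_\gamma^*=\E[Q_iA_i]^{-1}\E[Q_iA_ic_i],
\end{equation}
which is the surrogate minimizer of \citet{ck20}. Taking $K=1$ gives $x^*$.

\paragraph{A quadratic example}
Take two equally likely clients in $\R^2$, with
\[
A_\pm=\mu I+(L-\mu)n_\pm n_\pm^T,\qquad n_\pm=(\pm\sin\psi,\cos\psi),\qquad c_\pm=(0,\pm\sigma_c),
\]
where $0\le\psi\le\pi/2$. Then $Q_\pm A_\pm=\phi_\mu(\gamma)\big(I+(\tk-1)n_\pm n_\pm^T\big)$. By \eqref{eq:fixed}, $x_\gamma^*$ lies on the first axis, at
$\sigma_c(\tk-1)\sin\psi\cos\psi/(1+(\tk-1)\sin^2\psi)$. The same holds for $x^*$ with $\kappa$ in place of $\tk$. Hence
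\begin{equation}\label{eq:example}
\norm{x_\gamma^*-x^*}=\frac{\sigma_c(\kappa-\tk)\sin\psi\cos\psi}{(1+(\kappa-1)\sin^2\psi)(1+(\tk-1)\sin^2\psi)}.
\end{equation}

\citet[Theorem 4]{ck21} state that $\norm{c_i}\le C$ for all $i$ implies
\[
\norm{x_\gamma^*-x^*}\le8C\,\frac{\sqrt\kappa-\sqrt{\tk}}{\sqrt\kappa+\sqrt{\tk}},
\]
and they conjecture that $8$ can be replaced by $2$, as it can when $d=1$. In \eqref{eq:example}, take $\sin\psi=\kappa^{-1/2}$ and let $K\to\infty$, so that $\tk\to1$. The limiting distance exceeds $9.9\sigma_c$ at $\kappa=400$ and grows like $\sigma_c\sqrt\kappa/2$, although $C=\sigma_c$. So for $d\ge2$ that inequality fails with every constant.

\paragraph{A piecewise quadratic example}
The example above needs different Hessians. Beyond quadratics, the clients can share one narrow valley. Write $x=(u,v,w)\in\R\times\R\times\R^2$. Given $N\ge12$ and $\lambda,\beta\ge0$, put $\theta=N^{-1/2}$ and $\nu=N\lambda$. Let $\mP$ be uniform on $\{1,\dots,M\}$, let $e_i=(\cos\frac{2\pi i}M,\sin\frac{2\pi i}M)$ and $\chi_i=\cos\frac{2\pi i}M$, and define
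\begin{equation}\label{eq:valley}
f_i(x)=\frac\lambda2\norm x^2+\frac\nu2\Big[(v-\theta u)_+^2+(-v-\theta u)_+^2\Big]+\frac\beta2\norm{w-\theta ue_i}^2-\zeta\chi_iv.
\end{equation}
An example at client $i$ has loss $f_i(x)-zv$ with $z\sim\mathcal N(0,G^2)$.

The second term puts walls around the wedge $|v|\le\theta u$, whose tip is the minimizer. Heterogeneity and noise press the clients against these walls. The two walls push in opposite directions along $v$, but both push towards larger $u$, and that part survives averaging. A short round makes little progress because $\lambda$ is small. In a long round the clients reach the walls and stop advancing. The term in $\beta$ is needed only for bounds on the loss.

\begin{theorem}\label{thm:valley}
Let $N\ge12$, $0\le\lambda\le L/(6N)$ and $0\le\beta\le L/4$. The losses \eqref{eq:valley} satisfy Assumptions~\ref{a:smooth}--\ref{a:tau} with $x^*=0$, $\mu=\lambda$ and $\tau=\beta/\sqrt N$. Start at $x_1=(r,0,0)$, where $r>0$ and $48\lambda\sqrt N\,r\le\xi$. Then for every admissible schedule, in both participation models, every output $\hat x$ of $T$ rounds satisfies
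\[
\E\norm{\hat x-x^*}^2\ge r^2\Big(1-\frac6N\Big)^{2T},\qquad
\E f(\hat x)-f^*\ge\frac12\Big(\lambda+\frac\beta N\Big)r^2\Big(1-\frac6N\Big)^{2T}.
\]
\end{theorem}

\begin{center}
\textbf{In a valley of angle $N^{-1/2}$, no admissible learning rates and no number of local steps reduce the effective condition number below order $N$.}
\end{center}

\section{The distance between the fixed point and the minimizer}\label{sec:distance}

Let $c_i$ minimize $f_i$, let $c=\E c_i$, and suppose $\E\norm{c_i-c}^2\le\sigma_c^2$. For quadratics, let $A=\E A_i$ and suppose $\E\norm{A_i-A}^2\le\sigma_A^2$. Put
\[
\delta=\min\{1,\gamma(K-1)L\}.
\]
Up to constants, $\delta$ is the fraction of the condition number that local updates remove.

\begin{lemma}\label{lem:delta}
If $\kappa\ge2$ and $0<\gamma\le1/L$, then $\delta/8\le1-\tk/\kappa\le\delta$.
\end{lemma}

\begin{theorem}\label{thm:distance}
Let $\mu>0$, $0<\gamma\le1/L$ and $K\ge1$.
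\begin{enumerate}
\item For all smooth strongly convex losses,
\[
\norm{x_\gamma^*-x^*}\le2\delta\sigma_c\sqrt\kappa
\qquad\text{and}\qquad
\norm{x_\gamma^*-x^*}\le\frac{23\,\delta\zeta}{\mu\sqrt{\tk}}.
\]
\item For quadratic losses, $\norm{x_\gamma^*-x^*}\le2\delta\sigma_c\min\{\sigma_A/\mu,\sqrt\kappa\}$.
\item If $\kappa\ge2$, then for all $\sigma_A$ and $\sigma_c$ there are two quadratic clients in $\R^2$ with
$\norm{x_\gamma^*-x^*}\ge\frac1{46}\delta\sigma_c\min\{\sigma_A/\mu,\sqrt\kappa\}$.
\end{enumerate}
\end{theorem}

The bound of \citet{ck20} is $\sigma_c(1+\sigma_A/\mu)(KL-\phi_L(\gamma))/\phi_\mu(\gamma)$. Since $\phi_\mu(\gamma)\le K\mu$, it is at least $\kappa\sigma_c(1+\sigma_A/\mu)(1-\tk/\kappa)$. For $\kappa\geq2$, it is therefore at least $\kappa/16$ times the bound in part 2, and part 3 shows that only a constant is left to gain.

\citet{wang26} shows that the exact worst case over quadratics, in terms of $\zeta$, is $\zeta(1-\tk/\kappa)/(2\mu\sqrt{\tk})$. By part 1 and Lemma~\ref{lem:delta}, this formula remains correct up to a universal constant for FedAvg on all smooth strongly convex losses with $\kappa\ge2$.

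\section{Optimal convergence of FedAvg/Reptile}\label{sec:convergence}

\subsection{Distance to the minimizer}

Fix $\mu>0$, the parameters $L,\zeta,G,D,K,M,B$, and a participation model. Let $T^*(\epsilon)$ be the least $T$ for which some admissible schedule guarantees $\E\norm{x_{T+1}-x^*}^2\le\epsilon$ on every problem with these parameters.

\begin{theorem}[Best client LR, best server LR]\label{thm:main}
Let $0<\epsilon\le D^2/4$, and put
\[
\ell=\ln\frac{D^2}\epsilon,\qquad \Delta=\min\Big\{D^2,\frac{\xi^2}{\mu L}\Big\},\qquad
\mT=1+\frac\kappa K\,\ell+\kappa\ln\Big(1+\frac\Delta\epsilon\Big)+\frac{\omega^2}{\mu^2\epsilon}.
\]
\begin{enumerate}
\item $T^*(\epsilon)\lesssim\mT+\ln\ell$. In particular, $T^*(\epsilon)\lesssim\mT$ if $K\le\kappa$.
\item If $\kappa\ge72$, then $T^*(\epsilon)\gtrsim\mT$. This remains true if we restrict to $d\le4$ and to client losses that differ only by linear functions.
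\end{enumerate}
\end{theorem}

The schedule in part 1 runs vanilla FedAvg with a staircase decay until the error bound reaches $\max\{\epsilon,\Delta\}$. It then sets $\gamma=0$ and decays $\eta$.

\paragraph{Comparison to the original rate}
The last term of $\mT$ is the statistical term of \eqref{eq:old}. The other terms total at most $O(\kappa\ell)$, against $\kappa^2(D^2+\sigma_c^2)/\epsilon$, and they require neither quadratic losses nor a bound on $\sigma_A$.\footnote{We compare with the rate as stated by \citet{ck20}, who measure $D$ to the first surrogate minimizer. Their variance bound counts only gradient noise, which corresponds to full participation. Their proof also uses a Lipschitz bound on $\gamma\mapsto x_\gamma^*$ that is independent of $K$. Example \eqref{eq:example} with small $\gamma$ and $K\to\infty$ shows that such a bound must depend on $K$. We use none of their convergence results.} One can always take $\zeta\le L\sigma_c$, by \eqref{eq:gamma} below. With exact gradients, the third term is therefore at most $\kappa\ln(1+\kappa\sigma_c^2/\epsilon)$.

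\paragraph{Comparison to mini-batch SGD}
The classical bound for mini-batch SGD is $O(\kappa\ell+\omega^2/(\mu^2\epsilon))$. Theorem~\ref{thm:main} identifies what local updates add. For $\epsilon\ge\xi^2/(\mu L)$ it gives
\[
\mT\asymp1+\frac\kappa K\,\ell+\frac{\xi^2}{\mu^2\epsilon}.
\]
In this range, enough local steps remove the dependence on $L$, but more clients do not help. Below it, $\mT$ grows by order $\kappa$ each time $\epsilon$ is halved, as it would without local steps. Hessian similarity changes neither conclusion, since part 2 holds with $\tau=0$.

\subsection{Excess loss}\label{sec:loss}

Hessian similarity does matter for the loss. In this subsection we assume full participation and Assumption~\ref{a:tau}. Let $\mathcal L^*(T)$ be the infimum, over admissible schedules and outputs $\hat x$ of $T$ rounds, of the worst-case value of $\E f(\hat x)-f^*$.

\begin{theorem}[Convex losses]\label{thm:loss}
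For $\mu=0$ and all $K,T\ge1$,
\[
\mathcal L^*(T)\asymp\min\left\{LD^2,\ \frac{LD^2}{KT}+\min\Big\{\frac{LD^2}T,\frac{\tau D^2+\xi D}{\sqrt T}\Big\}+\frac{\omega D}{\sqrt T}\right\}.
\]
\end{theorem}

\citet{patel26} prove the upper bound $LD^2/(KT)+(\tau D^2+\xi D)/\sqrt T$ for vanilla FedAvg under uniform second-order heterogeneity. Theorem~\ref{thm:round} gives it under the averaged Assumption~\ref{a:tau}. Their lower bound, for constant learning rates, already contains the terms in $K$, $\tau$ and $\sigma$. For $\zeta\le LD/\sqrt T$, however, it has $\zeta^2/L$ where their upper bound has the larger $\zeta D/\sqrt T$ (see their Table 1).

Theorem~\ref{thm:loss} closes this gap by showing that the upper bound is the correct one, even for varying learning rates. The term $\zeta D/\sqrt T$ already arises from \eqref{eq:valley} with $\beta=0$, so the same gap closes under uniformly bounded gradient dissimilarity. Using $L/2$ in place of $L$ extends the lower bound to vanilla FedAvg with any $\gamma_t\le2/L$.

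\begin{corollary}[Strongly convex losses, few rounds]\label{cor:loss}
There is a universal constant $C_0$ such that the following holds. Suppose $\mu,\xi>0$, $D^2\ge\xi^2/(\mu^2T)$, and
$C_0(1+\kappa/K)\ln(2\mu^2D^2T/\xi^2)\le T\le\kappa/72$. Then
\[
\mathcal L^*(T)\asymp\frac{\xi^2}{\mu T}+\min\Big\{\frac{\tau\xi^2}{\mu^2T^{3/2}},\frac{L\xi^2}{\mu^2T^2}\Big\}.
\]
\end{corollary}

\section{Open questions}

Our lower bounds concern FedAvg/Reptile with admissible schedules. They do not cover server momentum, occasional steps far above $1/\phi_L(\gamma)$, or learning rates chosen from observed losses. It would be useful to know whether momentum can replace $\kappa/K$ by $\sqrt{\kappa/K}$ when the mean update is not a gradient field. The lower bound in Theorem~\ref{thm:main} uses non-quadratic losses, so the best schedule for quadratics with small $\sigma_A$ is also undetermined. Finally, we have not treated weights $\Theta$ that concentrate on the last gradient, as in first-order MAML.

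\appendix

\section{Proofs}

In the proofs of upper bounds we translate so that $x^*=0$.

\subsection{Results from Section~\ref{sec:sgd}}

\subsubsection{Lemma~\ref{lem:step}}
\begin{proof}
Condition on $i$ and the history up to $y_k$, and write $g=\nabla f_i(y_k)$. Strong convexity and smoothness give, respectively,
\begin{align*}
\E\norm{y_{k+1}-p}^2&\le\rho\norm{y_k-p}^2-2\gamma(f_i(y_k)-f_i(p))+\gamma^2\norm g^2+\gamma^2\sigma^2,\\
\E f_i(y_{k+1})&\le f_i(y_k)-\tfrac\gamma2\norm g^2+\tfrac\gamma2\sigma^2.
\end{align*}
The second line uses $\gamma L\le1$. Add $2\gamma$ times the second line to the first and take expectations.
\end{proof}

\subsubsection{Lemma~\ref{lem:drift}}
\begin{proof}
Let $S=\max_{k\le j\le K}\E\norm{y_j-y_k}^2$. Since $h_i\ge0$, for $j>k$ we have
\[
\E[f_i(y_k)-f_i(y_j)]\le H_k+\E\inp{g_i^*}{y_k-y_j}\le H_k+\zeta\sqrt S.
\]
Apply Lemma~\ref{lem:step} with $p=y_k$ to the at most $K$ steps leading from $y_k$ to $y_j$, and maximize over $j$. This gives
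\[
S\le2sH_k+2s\zeta\sqrt S+2s^2\sigma^2/K\le2sH_k+S/2+2s^2\xi^2.\qedhere
\]
\end{proof}

We record one more consequence of Lemma~\ref{lem:step}. For $\mu>0$ let $\Gamma=\E[f_i(x^*)-f_i(c_i)]$. Smoothness, strong convexity and $f^*\le f(c)$ give
\begin{equation}\label{eq:gamma}
\frac{\E\norm{g_i^*}^2}{2L}\le\Gamma\le\min\Big\{\frac{\zeta^2}{2\mu},\frac{L\sigma_c^2}2\Big\}.
\end{equation}
Unrolling Lemma~\ref{lem:step} with $p=0$ and $f_i(y_{k+1})\ge f_i(c_i)$ shows that, for all $K$ and $0<\gamma\le1/L$,
\begin{equation}\label{eq:crude}
\E\norm{y_K}^2\le\rho^K\norm x^2+(1-\rho^K)\frac{2(\Gamma+\gamma\sigma^2)}\mu.
\end{equation}

\subsection{Results from Section~\ref{sec:examples}}

We first bound the effect of an admissible server step.

\begin{lemma}\label{lem:server}
Let $0<\gamma\le1/L$, $0\le\eta\le1/\phi_L(\gamma)$ and $N>1$. If $a\ge0$ and $a'\ge(1-\gamma L/N)^Ka$, then
\[
a+\frac\eta\gamma(a'-a)\ge\Big(1-\frac1N\Big)\min\{a,a'\}.
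\]
\end{lemma}
\begin{proof}
We may assume $a'<a$. Let $q=(1-\gamma L)^K$, so that $\eta/\gamma\le1/(1-q)$. The left side is then at least $(a'-qa)/(1-q)$. Bernoulli's inequality gives $q^{1/N}\le(1-\gamma L/N)^K$. Combining this with the weighted AM--GM inequality,
\[
qa\le q^{1-1/N}a'\le\big((1-1/N)q+1/N\big)a'.
\]
Hence $a'-qa\ge(1-1/N)(1-q)a'$.
\end{proof}

\subsubsection{Theorem~\ref{thm:valley}}
\begin{proof}
Each $f_i$ is $\lambda$-strongly convex and smooth with constant $\lambda+2\nu+\beta(1+\theta^2)\le L$. Since $\norm{e_i}=1$ and $\E e_i=0$,
\[
f_i(x)-f(x)=-\beta\theta u\inp{e_i}w-\zeta\chi_iv,\qquad f(x)\ge\tfrac12(\lambda+\beta/N)u^2,\qquad f(0)=0.
\]
This verifies the assumptions. By Jensen's inequality, it suffices to show that the $u$-coordinate of $\hat x$ has mean at least $r(1-6/N)^T$. The condition on $r$ is preserved when $r$ decreases, so this follows by induction from the next claim.

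\medskip\noindent\emph{Claim.} If the $u$-coordinate of the server model has mean at least $r$, then that of each $\bar y_{t,k}$ in the round, and that of the next server model, has mean at least $(1-6/N)r$.

\medskip
Let $(u_k,v_k,w_k)$ be the local iterates of a uniformly chosen participant $i$. In both participation models, $i\sim\mP$ is independent of the server model. Taking expectations over everything, including earlier rounds, set
\[
a_k=\E u_k,\quad b_k=\E\inp{e_i}{w_k},\quad m_k=\E|v_k|,\quad
p_k=\E\big[(v_k-\theta u_k)_++(-v_k-\theta u_k)_+\big].
\]
Then $a_0\ge r$, $b_0=0$, $p_k\ge0$ and $m_k\le p_k+\theta a_k$. Note also that $\lambda+\beta\theta^2\le L/N$.

If $\gamma=0$, the local iterates do not move, and the $u$-coordinate of the message has mean at most $K(\lambda+\beta\theta^2)a_0$. Since $\eta\le1/(KL)$, the new mean is at least $(1-1/N)a_0$. From now on let $\gamma>0$ and $\rho=1-\gamma\lambda$.

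\medskip\noindent\emph{Step 1: the mean dynamics.}
With $\pi_k=\theta a_k-b_k$, the local updates give
\begin{gather*}
a_{k+1}=\rho a_k+\gamma\nu\theta p_k-\gamma\beta\theta\pi_k,\qquad b_{k+1}=\rho b_k+\gamma\beta\pi_k,\\
\pi_{k+1}=\big(\rho-\gamma\beta(1+\theta^2)\big)\pi_k+\gamma\nu\theta^2p_k.
\end{gather*}
The last two recursions have nonnegative coefficients, and $\pi_0\ge0=b_0$. So $\pi_k,b_k\ge0$, and both are at most $\theta a_k$. Setting $\Psi_k=a_k+\theta b_k$, we obtain
\begin{equation}\label{eq:psi}
a_{k+1}\ge\Big(1-\frac{\gamma L}N\Big)a_k,\qquad
a_k\le\Psi_k\le\Big(1+\frac1N\Big)a_k,\qquad
\Psi_{k+1}=\rho\Psi_k+\gamma\nu\theta p_k.
\end{equation}
We will show that $\Psi_k\ge(1-4/N)r$ for all $k$. If $\lambda=0$, then $\Psi_k$ is constant and there is nothing to prove. Otherwise let $n=\lceil1/(\gamma\nu)\rceil$, so that $1\le\gamma\nu n\le2$.

\medskip\noindent\emph{Step 2: the walls push back.}
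Let $I\subseteq\{0,\dots,K\}$ be a block of $2n$ consecutive indices on which $a_l\le r$. We show that
\begin{equation}\label{eq:block}
\sum_{l\in I}(\nu\theta p_l-\lambda r)\ge0.
\end{equation}
Let $j$ be in the first half of $I$, and let $z_l\sim\mathcal N(0,\sigma^2)$ be the mini-batch noise at step $l$. Over the steps from $j$ to $j+n$, heterogeneity and noise add $\gamma(n\zeta\chi_i+\sum_{l=j}^{j+n-1}z_l)$ to $v$. The two summands are independent and centered, $\E|\chi_i|\ge\E\chi_i^2\ge1/2$, and $n\le K$. So Jensen's inequality gives
\[
\E\Big|n\zeta\chi_i+\sum_{l=j}^{j+n-1}z_l\Big|\ge\max\Big\{\frac{n\zeta}2,\sigma\sqrt{\frac{2n}\pi}\Big\}
\ge\frac n2\max\Big\{\zeta,\frac\sigma{\sqrt K}\Big\}\ge\frac{n\xi}3.
\]
Applying the triangle inequality to the updates of $v$, we get
\[
\frac{\gamma n\xi}3\le m_j+m_{j+n}+\gamma\sum_{l\in I}(\lambda m_l+\nu p_l).
\]
Sum over the $n$ values of $j$, and use $\lambda\le\nu$ and $1\le\gamma\nu n\le2$:
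\[
\frac{n\xi}{3\nu}\le3\sum_{l\in I}m_l+2\sum_{l\in I}p_l\le5\sum_{l\in I}p_l+6n\theta r.
\]
The hypothesis $48\nu\theta r\le\xi$ makes the left side at least $16n\theta r$. Hence $\sum_{l\in I}p_l\ge2n\theta r$. This is \eqref{eq:block}, since $\nu\theta^2=\lambda$.

\medskip\noindent\emph{Step 3: a round loses at most one block.}
Suppose $\Psi_k<r$, and let $j<k$ be the last earlier index with $\Psi_j\ge r$. By \eqref{eq:psi}, $\Psi_{j+1}\ge r-\gamma\lambda r$. For $j<l<k$ we have $a_l\le\Psi_l<r$ and
\[
\Psi_{l+1}-\Psi_l\ge\gamma(\nu\theta p_l-\lambda r).
\]
Split these indices into blocks of length $2n$ and at most $2n-1$ leftover indices. Each block contributes a nonnegative amount by \eqref{eq:block}, and each leftover index contributes at least $-\gamma\lambda r$. Thus $\Psi_k\ge r-2n\gamma\lambda r\ge(1-4/N)r$, as required.

\medskip\noindent\emph{Step 4: the server step.}
By \eqref{eq:psi}, we now have $a_k\ge(1-5/N)r$ for all $k$. The $u$-coordinate of the next server model has mean $a_0+(\eta/\gamma)(a_K-a_0)$. By \eqref{eq:psi} and Lemma~\ref{lem:server}, this is at least $(1-1/N)(1-5/N)r\ge(1-6/N)r$.
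\end{proof}

\subsection{Results from Section~\ref{sec:distance}}

\subsubsection{Lemma~\ref{lem:delta}}
\begin{proof}
We have $\tk/\kappa=\sum_{k<K}(1-\gamma L)^k\big/\sum_{k<K}(1-\gamma\mu)^k$. This lies in $[(1-\gamma L)^{K-1},1]$, which gives the upper bound. Let $y=1-\gamma L/2\in[1/2,1)$. Then $1-\gamma L\le y^2$ and $1-\gamma\mu\ge y$, so $\tk/\kappa\le(1+y^K)/(1+y)$. Therefore
\[
1-\frac{\tk}\kappa\ge\frac{y(1-y^{K-1})}{1+y}\ge\frac{1-e^{-\delta/2}}3\ge\frac\delta8.\qedhere
\]
\end{proof}

\subsubsection{Theorem~\ref{thm:distance}}
\begin{proof}
We may take $\zeta^2=\E\norm{g_i^*}^2$, so that $\zeta\le L\sigma_c$ by \eqref{eq:gamma}. Let $x=x_\gamma^*$ and $s'=\gamma(K-1)$, and run the clients from $x$ with exact gradients.

\emph{Part 1, when $s'L\le1/2$.} This case uses the usual drift argument \citep{khaled20,koloskova20}. Convexity and smoothness give
\[
\inp{\nabla f_i(y_k)}x\ge f_i(x)-f_i(0)-\tfrac L2\norm{y_k-x}^2.
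\]
Local steps are nonexpansive, so their lengths do not increase, and $\norm{y_k-x}\le s'\norm{\nabla f_i(x)}$ for $k<K$. Average over $i$ and $k<K$. The left side vanishes because $x$ is a fixed point. By \eqref{eq:h},
\[
f(x)-f^*\le\tfrac L2s'^2\big(4L(f(x)-f^*)+2\zeta^2\big).
\]
Hence $\frac\mu2\norm x^2\le f(x)-f^*\le2Ls'^2\zeta^2$, that is, $\norm x\le2\delta\zeta/(\mu\sqrt\kappa)$. Both claims follow from $\zeta\le L\sigma_c$ and $\tk\le\kappa$.

\emph{Part 1, when $s'L>1/2$.} Now $2\delta\ge1$. Since $\norm x^2\le\E\norm{y_K}^2$, \eqref{eq:crude} and \eqref{eq:gamma} give
\[
\norm x^2\le2\Gamma/\mu\le\min\{\kappa\sigma_c^2,\zeta^2/\mu^2\}.
\]
This proves the first claim. For the second, note that $1/\tk\ge1-\rho^K\ge\frac12\min\{s\mu,1\}$. If $s\mu>1/2$, then $\tk\le4$ and the last display suffices. If $s\mu\le1/2$, the proof of Theorem~\ref{thm:round} applies to $x^+=\E y_K=x$, because \eqref{eq:r2} holds for this point. It yields
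\[
\norm x^2\le\frac{66s\zeta^2}\mu\le\frac{132\zeta^2}{\mu^2\tk}.
\]
The claim follows since $2\sqrt{132}<23$.

\emph{Part 2.} Let $\tilde A=\E[Q_iA_i]$ and $Q=\sum_{k<K}(I-\gamma A)^k$. Since $\phi_\lambda(\gamma)$ increases with $\lambda\in[\mu,L]$, we have $\tilde A\succeq\mu\sum_{k<K}\rho^kI$. Telescoping gives, for $k\ge1$,
\[
\norm{(I-\gamma A_i)^k-(I-\gamma A)^k}\le k\gamma\rho^{k-1}\norm{A_i-A}.
\]
By \eqref{eq:fixed} and $\E g_i^*=0$, we have $x_\gamma^*-x^*=-\tilde A^{-1}\E[(Q_i-Q)g_i^*]$. By Cauchy--Schwarz,
\[
\norm{x_\gamma^*-x^*}\le\frac{\gamma\sum_{k=1}^{K-1}k\rho^{k-1}}{\mu\sum_{k<K}\rho^k}\,\sigma_A\zeta\le s'L\,\frac{\sigma_A\sigma_c}\mu.
\]
For large $s'$ we center at $c$, as in \citet{patel24}. We have $x_\gamma^*-c=\tilde A^{-1}\E[(Q_iA_i-QA)(c_i-c)]$ and $\gamma Q_iA_i=I-(I-\gamma A_i)^K$. Hence
\[
\norm{x_\gamma^*-c}\le\frac{K\rho^{K-1}}{\mu\sum_{k<K}\rho^k}\,\sigma_A\sigma_c\le\frac{\sigma_A\sigma_c}\mu.
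\]
The case $K=1$ bounds $\norm{x^*-c}$ in the same way. So $\norm{x_\gamma^*-x^*}\le\min\{s'L,2\}\sigma_A\sigma_c/\mu\le2\delta\sigma_A\sigma_c/\mu$. Combine this with part 1.

\emph{Part 3.} Let $m=\min\{\sigma_A/\mu,\sqrt\kappa\}$ and take $\sin\psi=m/\kappa$ in \eqref{eq:example}. Then $\norm{A_\pm-A}=(L-\mu)\sin\psi\cos\psi\le\sigma_A$. Also $\cos\psi\ge1/\sqrt2$, and the denominator in \eqref{eq:example} is at most $4$. The distance is thus at least $\sigma_cm(1-\tk/\kappa)/(4\sqrt2)$, and Lemma~\ref{lem:delta} finishes the proof.
\end{proof}

\subsection{Results from Section~\ref{sec:convergence}}

We use two kinds of rounds, both admissible. A \emph{local round} has $\eta=\gamma$. With $p=s\mu/2$, Theorem~\ref{thm:round} gives
\begin{equation}\label{eq:local}
\E\norm{x^+}^2\le(1-p)\norm x^2+p^2\,\frac{132\xi^2}{\mu^2}\qquad\text{for }0<p\le\min\Big\{\frac K{2\kappa},\frac14\Big\}.
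\end{equation}
A \emph{mini-batch round} has $\gamma=0$ and $\alpha=\eta K\le1/(4L)$. Here $q_t/K$ has mean $\nabla f(x)$. It equals the average of $\nabla h_i(x)$ over the participants plus a term with second moment at most $\omega^2$. By \eqref{eq:h}, its second moment is at most $4L(f(x)-f^*)+2\omega^2$. This gives the classical bound
\begin{equation}\label{eq:mb}
\E\norm{x^+}^2\le(1-\alpha\mu)\norm x^2-\alpha(f(x)-f^*)+2\alpha^2\omega^2.
\end{equation}
We solve such recursions by the standard halving argument.

\begin{lemma}\label{lem:halving}
Let $0<\bar p\le1$. Suppose that for each $p\in(0,\bar p]$ there is a round that takes a mean squared error $R$ to at most $(1-p)R+p^2W$. Then an error bound $R_0>\epsilon$ can be reduced to $\epsilon$ in at most $3\lceil\log_2(R_0/\epsilon)\rceil/\bar p+24W/\epsilon$ rounds.
\end{lemma}
\begin{proof}
Given a bound $R$, use $p=\min\{\bar p,R/(4W)\}$ for $\lceil2/p\rceil\le3/\bar p+12W/R$ rounds. The error is then at most $e^{-2}R+pW\le R/2$. Repeat while $R>\epsilon$. The values of $1/R$ that occur sum to at most $2/\epsilon$.
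\end{proof}

For the lower bounds, consider also noiseless identical clients $f_i(x)=\lambda x^2/2$ with $0<\lambda<L$, started at $D$. A local step multiplies the iterate by $1-\gamma\lambda\ge1-\lambda/L$. By Lemma~\ref{lem:server} with $N=L/\lambda$, or directly if $\gamma=0$, a round multiplies it by at least $(1-\lambda/L)^{K+1}$. So every output of $T$ rounds satisfies
\begin{equation}\label{eq:flat}
\hat x\ge D(1-\lambda/L)^{2KT}.
\end{equation}

\subsubsection{Theorem~\ref{thm:main}}
Put $Z=\Delta/\epsilon$.

\begin{proof}[Proof of part 1]
The first phase reaches error $\epsilon_1=\max\{\epsilon,\Delta\}$ with local rounds. It is empty if $\Delta=D^2$. Otherwise $\xi^2/\mu^2=\kappa\Delta$, so the constant $W=132\xi^2/\mu^2$ of \eqref{eq:local} satisfies
\[
W/\epsilon_1=132\kappa\min\{1,Z\}\lesssim\kappa\ln(1+Z).
\]
If $K\le\kappa$, Lemma~\ref{lem:halving} with $R_0=D^2$ uses $O(\kappa\ell/K+\kappa\ln(1+Z))$ rounds.

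If $K>\kappa$, first run $n=\lceil\kappa\ell/K\rceil$ local rounds with $\gamma=\ell/(\mu Kn)\le1/L$. Averaging does not increase the mean squared error. So by \eqref{eq:crude} and \eqref{eq:gamma}, the error is then at most
\[
R_0=\epsilon+2\ell\xi^2/\mu^2=\epsilon(1+2\ell\kappa Z).
\]
If $R_0>\epsilon_1$, apply Lemma~\ref{lem:halving} with $\bar p=1/4$. Since $\ln(1+2\ell\kappa Z)\le\ln(2\ell)+\kappa\ln(1+Z)$, the whole phase takes $O(\mT+\ln\ell)$ rounds.

The second phase is needed only if $Z>1$. It uses mini-batch rounds. By \eqref{eq:mb}, Lemma~\ref{lem:halving} applies with $R_0=\Delta$, $\bar p=1/(4\kappa)$ and $W=2\omega^2/\mu^2$. This takes $O(\kappa\ln(1+Z)+\omega^2/(\mu^2\epsilon))$ rounds.
\end{proof}

\begin{proof}[Proof of part 2]
Suppose an admissible schedule reaches error $\epsilon$ in $T$ rounds on every problem. We bound $T$ below by each term of $\mT$. Since $\epsilon<D^2$, we have $T\ge1$. Taking $\lambda=\mu$ in \eqref{eq:flat} gives $\epsilon\ge D^2e^{-8KT/\kappa}$, so $T\ge\kappa\ell/(8K)$.

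For the third term, let $X=\xi^2/(\mu L\epsilon)\ge Z$ and $N=\kappa\min\{1/6,X/10^4\}$. If $N<12$, then $\kappa\ge72$ forces $\kappa X\lesssim1$, so $\kappa\ln(1+Z)\lesssim1\le T$. Otherwise apply Theorem~\ref{thm:valley} with $\lambda=\mu$, $\beta=0$ and $r=\min\{D,\xi/(48\mu\sqrt N)\}$. It gives $\epsilon\ge r^2e^{-24T/N}$. Moreover,
\[
\frac{r^2}\epsilon=\min\Big\{\frac{D^2}\epsilon,\frac{\max\{6X,10^4\}}{48^2}\Big\}\ge\max\Big\{4,\frac Z{384}\Big\}.
\]
Therefore $T\gtrsim\kappa\min\{1,Z\}\ln\max\{4,Z/384\}\gtrsim\kappa\ln(1+Z)$.

For the last term, assume $\omega>0$ and use scalar losses with additive Gaussian gradient noise of variance $G^2$. Take $f_i(x)=\mu x^2/2$ under full participation. Under client sampling, take $f_\pm(x)=\mu x^2/2\pm\zeta x$ with equal probabilities. Then $q_t$ equals $\phi_\mu(\gamma_t)x_t$ plus an independent centered term. The noise and the linear term of local step $k$ enter the message with weight $(1-\gamma_t\mu)^{K-1-k}$, and these weights sum to $\phi_\mu(\gamma_t)/\mu$. By Cauchy--Schwarz, the centered term has variance at least $\phi_\mu(\gamma_t)^2W$, where $W=\omega^2/\mu^2$. With $R_t=\E x_t^2$ and $p=\eta_t\phi_\mu(\gamma_t)$, we get
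\[
R_{t+1}\ge(1-p)^2R_t+p^2W\ge(1/R_t+1/W)^{-1}.
\]
Starting from $x_1=D$, this gives $1/\epsilon\le1/D^2+T/W$. So $T\ge3W/(4\epsilon)$.
\end{proof}

\subsubsection{Theorem~\ref{thm:loss}}
\begin{proof}
\emph{Upper bound.} We use only $\E\norm{x_1}^2\le D^2$. The output $x_1$ has excess loss at most $LD^2/2$. By \eqref{eq:mb}, mini-batch rounds with $\alpha=\min\{1/(4L),D/(\omega\sqrt T)\}$ give excess loss $O(LD^2/T+\omega D/\sqrt T)$ for the average of $x_1,\dots,x_T$. It remains to reach $O(LD^2/(KT)+(\tau D^2+\xi D)/\sqrt T)$, since the best of these three bounds is the one claimed.

Use local rounds with $s=\min\{K/L,D/(\xi\sqrt T)\}$. Let $\mathcal E=D^2+33Ts^2\xi^2\le34D^2$. Write $\langle\cdot\rangle$ for the expectation averaged over $1\le t\le T$ and $1\le k\le K$. Summing Theorem~\ref{thm:round} with $\mu=0$ over rounds gives
\[
\max_{t\le T+1}\E\norm{x_t}^2\le\mathcal E,\qquad
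\langle H_k\rangle\le\frac{2\mathcal E}{sT},\qquad
\langle V_k\rangle\le\frac{32\mathcal E}T.
\]
Since $\bar y_{t,K}=x_{t+1}$, Lemma~\ref{lem:drift} gives $\langle\norm{\bar y_{t,k}}^2\rangle\le2\mathcal E+8s\langle H_k\rangle+8s^2\xi^2\le19\mathcal E$.

Fix $t$ and $k$, and let $y^1,\dots,y^M$ be the local iterates, with average $\bar y$. By \eqref{eq:h}, convexity, $\sum_i(\bar y-y^i)=0$ and Assumption~\ref{a:tau},
\begin{align*}
f(\bar y)-f^*&\le\frac1M\sum_i\Big[h_i(y^i)+\inp{\nabla h_i(\bar y)-\nabla f(\bar y)}{\bar y-y^i}\Big]\\
&\le\frac1M\sum_ih_i(y^i)+\tau\norm{\bar y}\Big(\frac1M\sum_i\norm{y^i-\bar y}^2\Big)^{1/2}.
\end{align*}
Given $x_t$, the last average has expectation at most $V_k$. Let $\hat x$ be the average of all the $\bar y_{t,k}$. Jensen's inequality and Cauchy--Schwarz yield
\[
\E f(\hat x)-f^*\le\frac{2\mathcal E}{sT}+\frac{25\tau\mathcal E}{\sqrt T}
\lesssim\frac{LD^2}{KT}+\frac{\xi D+\tau D^2}{\sqrt T}.
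\]

\emph{Lower bound.} Taking $\lambda=L/(4KT)$ in \eqref{eq:flat} gives $\hat x\ge D/2$, so the excess loss is at least $LD^2/(32KT)$.

Next apply Theorem~\ref{thm:valley} with
\[
N=12T,\qquad r=D,\qquad \lambda=\min\Big\{\frac L{6N},\frac\xi{48D\sqrt N}\Big\},\qquad \beta=\min\Big\{\frac L4,\tau\sqrt N\Big\}.
\]
Since $(1-6/N)^T\ge1/2$, the excess loss is at least
\[
\frac{D^2}8\Big(\lambda+\frac\beta N\Big)\gtrsim\min\Big\{\frac{LD^2}T,\frac{\tau D^2+\xi D}{\sqrt T}\Big\}.
\]

The last term comes from the classical two-point argument. Assume $\omega>0$. Let every client have loss $\frac\lambda2(x\mp D)^2$ with Gaussian gradient noise, where $x_1=0$ and $\lambda=\min\{L,\omega/(2D\sqrt T)\}$. For both signs, the output is the same function of $KMT$ independent $\mathcal N(\pm\lambda D,\sigma^2)$ variables. The two joint laws have Kullback--Leibler divergence $2T\lambda^2D^2/\omega^2\le1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. For one of the signs, $|\hat x-x^*|\ge D$ therefore holds with probability at least $1/4$. The excess loss is then at least $\lambda D^2/8\gtrsim\min\{LD^2,\omega D/\sqrt T\}$.
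\end{proof}

\subsubsection{Corollary~\ref{cor:loss}}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:valley} with $N=12T$, $\lambda=\mu$, $\beta=\min\{L/4,\tau\sqrt N\}$ and $r=\xi/(48\mu\sqrt N)\le D$. The excess loss is at least $r^2(\mu+\beta/N)/8$, which has the stated order.

For the upper bound, let $\epsilon=96\cdot132\,\xi^2/(\mu^2T)$. If $C_0$ is large enough, \eqref{eq:local} and Lemma~\ref{lem:halving} reach mean squared error $\epsilon$ within $T/2$ rounds. Apply the upper bound of Theorem~\ref{thm:loss} to the remaining rounds, with $D^2$ replaced by $\epsilon$. The result follows from $L/(KT)\lesssim\mu$ and $\omega\le\xi$.
\end{proof}

\end{document}
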